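# Deep kernel machines have a unique optimum for almost every dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide deep Gaussian processes (DGPs) learn representations if the labels are replicated in proportion to the width. Yang et al. (2023) showed that the posterior over features then becomes Gaussian, with covariances that maximize the deep kernel machine (DKM) objective. Their theorem assumes that this nonconvex objective has only one global maximizer, which they proved for linear kernels and expected in most practical nonlinear models. We prove the assumption for almost every dataset. For regression with squared exponential kernels, at any depth, input dimension and hyperparameter values, it holds for all distinct inputs and almost all labels, and also for all labels and almost all inputs. In the second case, any $k$ features per layer are within total variation distance $O(k/N)$ of independent Gaussians at width $N$. The proof uses Ax's transcendence theorem to show that the data are algebraically independent of the learned kernels. We also treat Matérn kernels and, for high-dimensional inputs, arccos and skip kernels. Finally, we show that the posterior always has a Gaussian mixture limit, and we give a three-point dataset for which that limit is not Gaussian.

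## 1 Introduction

In the usual infinite-width limit of a Bayesian deep model, the hidden representations do not depend on the labels. The Bayesian representation learning limit of Yang et al. (2023) restores this dependence by letting the number of copies of the labels grow with the width. The posterior over Gram matrices is then governed by one finite-dimensional function, the DKM objective. Their main theorem states that, **if this objective has a unique global maximizer**, the Gram matrices converge to it and the features become independent Gaussians.

The hypothesis matters. If several maximizers share the posterior mass, the limit is a mixture, and no single DKM describes the wide DGP. Yang et al. verified the hypothesis for linear kernels by solving the stationarity equations. For squared exponential kernels they gave numerical evidence, and remarked that counterexamples might exist. To our knowledge, both questions have remained open.

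The natural approach is to perturb the data and argue that ties break. However, with $P$ datapoints and $L$ layers the objective has order $LP^2$ variables, while scalar labels give only $P$ directions of perturbation. Two different optima could have the same value and the same gradient in all of these directions. We show that this cannot persist on an open set of datasets, because the stationarity equations are rational in the kernel entries while the kernel is transcendental in the distances.

## 2 Contributions

- We prove that the DKM optimum is unique for almost every dataset, for squared exponential kernels and their finite mixtures. There is no restriction on depth, dimensions or hyperparameters. In fact, no two stationary points have the same value (Secs. 4.1–4.4).
- For these kernels, all labels and almost all inputs, we show that every stationary point is nondegenerate (Appendix A).
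- We extend uniqueness to half-integer Matérn kernels (Appendix B). When there are at least as many input features as datapoints, we extend it to arccos and skip kernels with general likelihoods (Appendix C).
- We obtain the Gaussian posterior for almost every dataset with no uniqueness hypothesis, together with an $O(k/N)$ error bound. For every dataset we obtain a Gaussian mixture limit (Sec. 4.5).
- We show that "almost every" cannot be replaced by "every", at any depth (Sec. 4.6).

## 3 Related work

The closest work is Yang et al. (2023), from which we take the model and the objective. Convolutional and graph DKMs build on it (Milsom et al., 2023; Anson et al., 2024). Three other lines of work are relevant.

First, large deviation principles identify the variational problems that govern wide Bayesian networks (Macci et al., 2024; Andreis et al., 2025; Papagiannouli et al., 2026). They give concentration on the set of optimizers, but do not determine whether that set is a point. Vaintrob and Hänni (2026) accordingly allow a mixture of mean-field solutions. Related stationarity equations, with a forward and a backward pass, appear in Fischer et al. (2024) and Lauditi et al. (2025). Rubin et al. (2024) study coexisting phases in two-layer networks.

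Second, there are general methods for proving almost sure uniqueness without convexity (Cox, 2020); H. Wang (2026) gives a recent result for Gaussian location mixtures. These arguments differentiate the optimal value with respect to the data. We start in the same way, and our main step is to prove that this derivative separates competing optima. Ax's theorem has recently been used to prove that Gaussian mixture densities have finitely many modes (Améndola and Rodriguez, 2026; Okuno, 2026, who credits the idea to earlier work of Wang). We apply it to stationary points regarded as functions of the data.

Third, mixture limits and increasing propagation of chaos are classical for mean-field models (Ellis and Newman, 1978; Ben Arous and Zeitouni, 1999). Rates of order $1/N$ are known in the limit without representation learning (Celli and Peccati, 2025). Our passage from the objective to the posterior uses standard tools of this kind. The new ingredient is that their hypotheses can now be verified.

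## 4 Results

Let $X\in\mathbb R^{P\times\nu_0}$ have rows $x_1,\dots,x_P$, where $P\ge2$, and let $Y\in\mathbb R^{P\times\nu_{L+1}}$. Hidden layer $\ell\in\{1,\dots,L\}$ has width $N_\ell=N\nu_\ell$, features $F_\ell\in\mathbb R^{P\times N_\ell}$ and Gram matrix $G_\ell=F_\ell F_\ell^T/N_\ell$. Put $G_0=XX^T/\nu_0$ and $C_\ell=K_\ell(G_\ell)$, where $K_\ell$ is the kernel. Given the previous layer, the columns of $F_\ell$ are IID $\mathcal N(0,C_{\ell-1})$. The labels are copied $N$ times.

Let $\mathcal S$ be the cone of positive definite $P\times P$ matrices. We let $N$ range over the integers for which all $N_\ell$ are integers at least $P$. The Wishart density gives the posterior over $G=(G_1,\dots,G_L)\in\mathcal S^L$,

$$\pi_N(dG)\propto h(G)\,e^{N\mathcal L(G)}\,dG,\qquad h(G)=\prod_{\ell=1}^L|G_\ell|^{-(P+1)/2},$$

where $\mathcal L$ is the DKM objective,

$$\mathcal L(G)=\log \mathrm P(Y|G_L)-\sum_{\ell=1}^L\nu_\ell\, D_{\rm KL}\big(\mathcal N(0,G_\ell)\,\|\,\mathcal N(0,C_{\ell-1})\big).$$

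Throughout, $C_0\in\mathcal S$, each $K_\ell:\mathcal S\to\mathcal S$ is real analytic, and the log-likelihood is analytic in $G_L$ and bounded above. On a superlevel set of $\mathcal L$, every KL term is bounded. This confines $G_1$, then $G_2$, and so on, to compact subsets of $\mathcal S$. Superlevel sets are therefore compact, and a global maximizer exists.

For regression with noise variance $\sigma^2>0$, we redefine $C_L=K_L(G_L)+\sigma^2I$ and put $G_{L+1}=YY^T/\nu_{L+1}$. Then

$$2\mathcal L=\sum_{\ell=1}^L\nu_\ell\log|G_\ell|-\sum_{\ell=0}^L\nu_{\ell+1}\Big(\log|C_\ell|+\operatorname{Tr}(C_\ell^{-1}G_{\ell+1})\Big)+\text{const}.\tag{1}$$

Write $R_{ij}(G)=G_{ii}-2G_{ij}+G_{jj}$ and $R^\ell_{ij}=R_{ij}(G_\ell)$. An isotropic kernel has entries $\kappa_\ell(R^\ell_{ij})$. We consider three classes of kernels, whose parameters may vary between layers.

- **Squared exponential type.** $\kappa_\ell(r)=\sum_s c_{\ell s}e^{-t_{\ell s}r}$ is a finite sum with positive weights $c_{\ell s}$ and rates $t_{\ell s}$.
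- **Half-integer Matérn.** $\kappa_\ell(r)=p_\ell(s)e^{-s}$, where $s=t_\ell\sqrt r$ and $p_\ell$ is the usual polynomial.
- **Regular.** The derivative $DK_\ell(G)$ is invertible at every $G\in\mathcal S$.

In the first two classes, $\kappa_\ell>0$ and $\kappa_\ell'<0$ on $(0,\infty)$, and our standing assumptions hold when the inputs are distinct. The third class contains the linear kernel, the ReLU arccos kernel, and the skip kernel $w_1G+w_2K_{\rm sqexp}(G)$, $w_1,w_2>0$, used by Yang et al. Indeed, in these examples $K_{ii}$ depends only on $G_{ii}$, $K_{ij}$ depends only on $G_{ii},G_{jj},G_{ij}$, and $\partial K_{ij}/\partial G_{ij}>0$ for all $i,j$.

### 4.1 The optimum is unique for almost every dataset

Call a set *thin* if its closure is a finite union of analytic submanifolds of positive codimension. A thin set is nowhere dense and has Lebesgue measure zero. A *tie* is a pair of distinct stationary points of $\mathcal L$ with the same value. If there is no tie, the global maximizer is unique. A stationary point is *nondegenerate* if its Hessian is invertible.

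**Theorem 1.** Fix the depth, the dimensions and all hyperparameters. In (a)–(c), use the regression likelihood.

**(a)** Let the kernels be of squared exponential type. For every $X$ with distinct rows, there is no tie unless $Y$ lies in a thin set.

**(b)** Let the kernels be of squared exponential type. For every $Y$, and all $X$ outside a thin set, there is no tie and every stationary point is nondegenerate.

**(c)** Let the kernels be half-integer Matérn, and let $\nu_0\ge2$. For every $Y$ such that $YY^T$ has no zero off-diagonal entry, there is no tie unless $X$ lies in a thin set.

**(d)** Let the kernels be regular, and let $\nu_0\ge P$. For every likelihood satisfying the standing assumptions, every $Y$ and almost every $X$, the global maximizer is unique and nondegenerate.

Part (a) covers structured inputs, such as grids, with noisy labels. Part (b) covers structured labels, such as one-hot targets, with inputs drawn from any density. Both allow scalar inputs and scalar outputs.

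### 4.2 A stationary point is determined by either end of the network

In Secs. 4.2–4.4 we consider regression with isotropic kernels. Let $m=P(P-1)/2$ and $u_{ij}=e_i-e_j$, and define

$$\Lambda_\ell=\nu_{\ell+1}C_\ell^{-1}(G_{\ell+1}-C_\ell)C_\ell^{-1},\qquad M_\ell=2\sum_{i<j}(\Lambda_\ell)_{ij}\,\kappa_\ell'(R^\ell_{ij})\,u_{ij}u_{ij}^T .$$

The matrix $\Lambda_\ell$ is the derivative of $2\mathcal L$ with respect to $C_\ell$. Differentiating Eq. (1), we find that $G$ is stationary exactly when

$$G_\ell=\big(C_{\ell-1}^{-1}-M_\ell/\nu_\ell\big)^{-1},\qquad \ell=1,\dots,L.\tag{2}$$

Since $M_\ell\mathbf 1=0$, a stationary point satisfies

$$G_\ell^{-1}\mathbf 1=C_{\ell-1}^{-1}\mathbf 1\quad\text{and hence}\quad\Lambda_{\ell-1}\mathbf 1=0,\qquad\ell=1,\dots,L.\tag{3}$$

Let $U$ have columns $u_{1P},\dots,u_{P-1,P}$. For $A\in\mathcal S$, set

$$A^\sharp=U(U^TAU)^{-1}U^T=A^{-1}-\frac{A^{-1}\mathbf 1\mathbf 1^TA^{-1}}{\mathbf 1^TA^{-1}\mathbf 1}.$$

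The two expressions are equal because they agree on $\mathbf 1$ and on the columns of $AU$. The matrices $A^\sharp$, $U^TAU$ and $R(A)$ are rational functions of one another. Eqs. (2) and (3) give

$$C_{\ell-1}^\sharp=G_\ell^\sharp+M_\ell/\nu_\ell .\tag{4}$$

The diagonal of $C_{\ell-1}$ is a known constant. So Eq. (4) expresses $C_{\ell-1}$ rationally in terms of $R^\ell$ and $M_\ell$.

**Lemma 2.** Two stationary points for the same dataset coincide if (i) they have the same $C_L$, or (ii) their matrices $\Lambda_0$ agree off the diagonal.

*Proof.* (i) Suppose that $C_\ell$ and $G_{\ell+1}$ agree, as they do for $\ell=L$. As $\kappa_\ell$ is strictly decreasing, $R^\ell$ agrees, and so does $M_\ell$. Then $C_{\ell-1}$ agrees by Eq. (4), and $G_\ell$ agrees by Eq. (2). Proceed downwards.

(ii) Suppose that $C_{\ell-1}$ and the off-diagonal entries of $\Lambda_{\ell-1}$ agree, as they do for $\ell=1$. By Eq. (3), all of $\Lambda_{\ell-1}$ agrees. Hence $G_\ell$ and $C_\ell$ agree, and $M_\ell$ agrees by Eq. (2). Since $(M_\ell)_{ij}=-2(\Lambda_\ell)_{ij}\kappa'_\ell(R^\ell_{ij})$ for $i\ne j$, and $\kappa_\ell'\neq0$, the off-diagonal entries of $\Lambda_\ell$ agree. Proceed upwards. ∎

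### 4.3 The data are algebraically independent of the learned kernels

Let $\Omega\subset\mathbb R^d$ be an open ball with coordinates $\theta$. All fields below are subfields of the fraction field of the analytic functions on $\Omega$. Adjoining a matrix to a field means adjoining its entries. Call a family of analytic functions *free* if no nontrivial rational linear combination of them is constant. We use the following case of Theorem 3 of Ax (1971).

**Ax's theorem.** If $v_1,\dots,v_n$ are free, then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(v_1,\dots,v_n,e^{v_1},\dots,e^{v_n})\ge n+\operatorname{rank}(\partial v_a/\partial\theta_j).$$

**Lemma 3.** (i) If $v=(v_1,\dots,v_n)$ is free, then $\operatorname{trdeg}_{\mathbb R}\mathbb R(\theta,v,e^v)\ge n+d$.

(ii) Let $(v_a)$ be any finite family of analytic functions, and let $\mathbb E$ be the field generated over $\mathbb R$ by the $e^{v_a}$. Suppose that every $v_a$ lies in $\mathbb E(\theta)$. Then $\theta_1,\dots,\theta_d$ are algebraically independent over $\mathbb E$. Moreover, the exponentials of any free subfamily are algebraically independent over $\mathbb R$.

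*Proof.* (i) Choose real numbers $b_1,\dots,b_d$ in turn so that $(v,b_1\theta_1,\dots,b_d\theta_d)$ is free. Only countably many values are excluded at each step. This family has rank $d$, so Ax's theorem gives transcendence degree at least $n+2d$. Removing the $d$ generators $e^{b_j\theta_j}$ leaves at least $n+d$.

(ii) Extend the given subfamily to a maximal free subfamily $v_1,\dots,v_n$. Each $e^{v_a}$ has a positive power that is a constant times a Laurent monomial in $e^{v_1},\dots,e^{v_n}$. Thus $\mathbb E$ is algebraic over $\mathbb R(e^{v_1},\dots,e^{v_n})$. By (i) and the hypothesis, $\mathbb E(\theta)$ has transcendence degree at least $n+d$. The $n+d$ functions $e^{v_1},\dots,e^{v_n},\theta_1,\dots,\theta_d$ must therefore be algebraically independent. Both claims follow. ∎

Now take kernels of squared exponential type. Let $\theta$ be either $X$ or $Y$, with the other held fixed. A *branch* is an analytic map $\theta\mapsto G(\theta)$ on $\Omega$ whose values are stationary points. Let $T_\ell$ be a $\mathbb Z$-basis of the additive group generated by the rates $t_{\ell s}$. Given one or two branches, consider their exponents

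$$-\tau R^\ell_{ij}(\theta),\qquad \tau\in T_\ell,\quad 0\le\ell\le L,\quad i<j,\tag{5}$$

and let $\mathbb E$ be generated by the corresponding exponentials.

The field $\mathbb E$ contains the entries of every $C_\ell$ and all the functions $\kappa'_\ell(R^\ell_{ij})$ and $\kappa''_\ell(R^\ell_{ij})$. Starting from $G_{L+1}$ and applying Eq. (2) downwards, we see that the entries of every $G_\ell$ lie in $\mathbb E(\theta)$. The input distances are polynomials in $X$. So all the exponents (5) lie in $\mathbb E(\theta)$, and Lemma 3(ii) gives the key fact:

$$\textit{the entries of }\theta\textit{ are algebraically independent over }\mathbb E.\tag{6}$$

When $\theta=X$, the matrix $G_{L+1}$ is constant. The same recursion then shows that $G_1,\dots,G_L$ and $\Lambda_0$ have entries in $\mathbb E$ itself.

### 4.4 Ties cannot persist on an open set of datasets

We use standard facts about sets definable in the real field with exponentiation. This structure is o-minimal (Wilkie, 1996), has definable choice (van den Dries, 1998), and has analytic cell decomposition (van den Dries and Miller, 1994). In particular:

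- a definable set with empty interior is thin;
- if a definable family of nonempty sets is indexed by a set with interior, it has an analytic selection on some open ball.

For squared exponential and half-integer Matérn kernels, ties and degenerate stationary points are definable. So if the set of $\theta$ admitting a tie is not thin, there are two branches $G,\tilde G$ on a ball $\Omega$ which are distinct and have equal objective values at every point. Differentiating the equality of values and using stationarity,

$$(\partial_\theta\mathcal L)(G(\theta);\theta)=(\partial_\theta\mathcal L)(\tilde G(\theta);\theta)\quad\text{on }\Omega.\tag{7}$$

*Proof of Theorem 1(a).* Take $\theta=Y$. Then Eq. (7) reads

$$(C_L^{-1}-\tilde C_L^{-1})\,Y=0 .$$

These are linear relations among the entries of $Y$, with coefficients in $\mathbb E$. By (6), the coefficients vanish, so $C_L=\tilde C_L$. Lemma 2(i) gives $G=\tilde G$, a contradiction. ∎

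*Proof that there are no ties in Theorem 1(b).* Take $\theta=X$, and discard the thin set of inputs with repeated rows. Then Eq. (7) reads

$$\sum_{j\ne i}(\Lambda_0-\tilde\Lambda_0)_{ij}\,\kappa_0'(R^0_{ij})\,(x_i-x_j)=0,\qquad i=1,\dots,P.\tag{8}$$

The coefficients lie in $\mathbb E$. By (6), the coefficient of each $x_j$ vanishes, so $\Lambda_0$ and $\tilde\Lambda_0$ agree off the diagonal. Lemma 2(ii) gives $G=\tilde G$, a contradiction. ∎

Nondegeneracy in (b) is proved in Appendix A, part (c) in Appendix B, and part (d) in Appendix C.

### 4.5 The posterior over features is Gaussian for almost every dataset

Let $\Pi_{N,k}$ be the joint posterior law of the first $k$ features in every hidden layer. Let $\gamma_G^k=\bigotimes_{\ell=1}^L\mathcal N(0,G_\ell)^{\otimes k}$. In this section $P$ and $L$ are fixed, and constants may depend on the model and the data.

**Theorem 4.** Under the standing assumptions, the following hold.

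**(a)** For every dataset, $\pi_N$ converges weakly to a probability measure $\mu$ on the set of global maximizers. For each fixed $k$, $\Pi_{N,k}\to\int\gamma_G^k\,\mu(dG)$ in total variation.

**(b)** If the global maximizer $G^*$ is unique and nondegenerate, then $\sqrt N(G-G^*)$ converges in posterior law to $\mathcal N\big(0,(-\nabla^2\mathcal L(G^*))^{-1}\big)$. Moreover, there is a constant $c$ such that

$$\|\Pi_{N,k}-\gamma^k_{G^*}\|_{\rm TV}\le c\,k/N\qquad\text{for all }1\le k\le\min_\ell N_\ell.\tag{9}$$

The proof is in Appendix D. Combining it with Theorem 1 gives our strengthening of the theorem of Yang et al.

**Corollary 5.** In each of the four settings of Theorem 1, outside the stated exceptional set, the Gram matrices converge to a single point $G^*$. Any fixed number of features converge in total variation to independent Gaussians with covariances $G^*_\ell$. In settings (b) and (d), the bound (9) holds, so any $k=o(N)$ features per layer are jointly asymptotically independent and Gaussian.

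### 4.6 Three collinear datapoints can give a non-Gaussian limit

The exceptional set is not empty, and on it the Gaussian conclusion itself can fail.

**Theorem 6.** Take $X=Y=(-1,0,1)^T$, $\kappa_\ell(r)=e^{-r/2}$ and $\sigma^2=3$. For every $L\ge1$ there is $\nu_*>0$ with the following property. Whenever $\nu_1,\dots,\nu_L\le\nu_*$, the objective has at least two global maximizers, and the limiting posterior of a top-layer feature is not Gaussian.

*Proof.* Exchanging datapoints 1 and 3 preserves $XX^T$ and $YY^T$, so it preserves $\mathcal L$ and $\pi_N$. We show that no global maximizer has $R^L_{12}=R^L_{23}$. Up to a constant, the log-likelihood is $-D/2$, where

$$D=\log|C_L|+Y^TC_L^{-1}Y-\log64-\tfrac12 .$$

Suppose that $R^L_{12}=R^L_{23}$. Write $a=(C_L)_{12}=(C_L)_{23}$ and $4w=(C_L)_{13}$, so that $0<w<1/4$. The triangle inequality gives $R^L_{13}\le4R^L_{12}$, that is, $a^2\le2\sqrt w$. The diagonal entries of $C_L$ equal $4$, and $Y$ is an eigenvector with eigenvalue $4(1-w)$. Therefore

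$$D=\log\big[(1-w)(1+w-a^2/8)\big]+\frac{w}{2(1-w)}\ \ge\ \log(1-w^2)+\frac{w}{2(1-w)}+\log(1-\xi),$$

where $\xi=\sqrt w/(4(1+w))\le1/10$. Applying $\log(1-z)\ge-z/(1-z)$ to both logarithms,

$$D\ge\frac{w/2-(5/18)\sqrt w}{1+w}\ge-\frac{25}{648}.$$

On the other hand, we can let $R^L_{12}\to0$ and $R^L_{13},R^L_{23}\to\infty$ within $\mathcal S$. In that limit,

$$D\to\log\frac{15}{16}+\frac1{60}<-\frac{11}{240}<-\frac{25}{648}.$$

Fix $G^\circ\in\mathcal S^L$ with $D<-11/240$. Its KL terms are finite. For small enough $\nu_1,\dots,\nu_L$, it therefore has a higher objective value than every point with $R^L_{12}=R^L_{23}$. So every maximizer has $R^L_{12}\ne R^L_{23}$, and exchanging datapoints 1 and 3 gives a second maximizer.

By Theorem 4(a), a top-layer feature $f$ has limiting law $\int\mathcal N(0,G_L)\,\mu(dG)$. Under this law, $f_1-f_2$ has second moment $\int R^L_{12}\,d\mu$ and fourth moment $3\int(R^L_{12})^2d\mu$. If the law were Gaussian, $R^L_{12}$ would be $\mu$-almost surely constant. By symmetry, $R^L_{23}$ would equal the same constant, a contradiction. ∎

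By Theorem 1(a), almost every perturbation of these labels restores uniqueness.

## 5 Conclusion

For regression with squared exponential kernels, a single DKM describes the wide DGP posterior for all datasets outside a thin set. That set can be nonempty, and there the limit can be a non-Gaussian mixture of Gaussians. Generic uniqueness also holds for Matérn kernels, and for arccos and skip kernels with high-dimensional inputs.

Three questions are left open. We have not proved nondegeneracy in settings (a) and (c) of Theorem 1. We do not know whether the condition $\nu_0\ge P$ can be removed from (d). Finally, uniqueness of the global maximizer does not exclude lower local maxima, so our results do not guarantee that gradient ascent finds it.

## Appendix A. Nondegeneracy for squared exponential kernels

We complete the proof of Theorem 1(b). Suppose that the set of $X$ admitting a degenerate stationary point is not thin. By Sec. 4.4, there is a branch $G(X)$ along which the Hessian determinant vanishes identically. We use the field $\mathbb E$ of Sec. 4.3 for this one branch.

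### A.1 The distances are linearly independent

Call a real array $q$ a *relation* if $\sum_{\ell=0}^L\sum_{i<j}q^\ell_{ij}R^\ell_{ij}$ is constant on $\Omega$. We show by induction on $\ell$ that every relation has $q^\ell=0$.

The hidden distances lie in $\mathbb E$. So for any relation, the polynomial $\sum_{i<j} q^0_{ij}\|x_i-x_j\|^2$ lies in $\mathbb E$. By (6) it is constant, and its cross terms give $q^0=0$.

Now let $\ell\ge1$, and suppose that every relation has $q^0=\dots=q^{\ell-1}=0$. Let $\mathbb E_\ell$ be generated by the exponentials of layers $\ell,\dots,L$. By Eq. (2), it contains the entries of $G_{\ell+1},\dots,G_L$ and of $M_\ell$.

Choose a maximal free subfamily of the exponents of layers $\ell,\dots,L$. It remains free when we add all the exponents of layer $\ell-1$. Indeed, a rational dependence would give a relation with $q^{\ell-1}_{ij}=\sum_{\tau\in T_{\ell-1}}n_{ij\tau}\tau$ and rational $n_{ij\tau}$. The induction hypothesis and the independence of $T_{\ell-1}$ force every $n_{ij\tau}$ to vanish.

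By Lemma 3(ii), the exponentials of layer $\ell-1$ are therefore algebraically independent over $\mathbb E_\ell$. The $m$ off-diagonal entries of $C_{\ell-1}$ are nonconstant Laurent polynomials in disjoint sets of these exponentials. So they too are algebraically independent over $\mathbb E_\ell$. By Eq. (4), they lie in $\mathbb E_\ell(R^\ell)$. Hence the $m$ functions $R^\ell_{ij}$ are algebraically independent over $\mathbb E_\ell$.

Any relation puts $\sum_{i<j}q^\ell_{ij}R^\ell_{ij}$ in $\mathbb E_\ell$. Thus $q^\ell=0$, completing the induction.

### A.2 The Hessian determinant is not identically zero

By Appendix A.1, the whole family (5) is free, so its exponentials are algebraically independent. Introduce independent real variables $\rho^\ell_{ij}$. The substitution

$$e^{-\tau R^\ell_{ij}}\mapsto e^{-\tau\rho^\ell_{ij}}$$

defines an isomorphism from $\mathbb E$ onto a field of meromorphic functions of $\rho$. It sends $\kappa_\ell(R^\ell_{ij})$, $\kappa'_\ell(R^\ell_{ij})$ and $\kappa''_\ell(R^\ell_{ij})$ to the same functions of $\rho^\ell_{ij}$.

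By Eq. (1), the Hessian is polynomial in the entries of $G_\ell$, $G_\ell^{-1}$, $C_\ell^{-1}$ and $YY^T$, and in the values of $\kappa_\ell'$ and $\kappa_\ell''$. Its determinant therefore lies in $\mathbb E$. The image of this determinant is computed by the same formulas, with $G_\ell$ given by the recursion (2).

Send every $\rho^\ell_{ij}$ to $+\infty$. Each $C_\ell$ tends to $c_\ell I$ for some $c_\ell>0$, and $\kappa'_\ell,\kappa''_\ell\to0$. Working downwards through Eq. (2), $M_\ell\to0$ and $G_\ell\to c_{\ell-1}I$.

Every term of the Hessian carries a factor $\kappa'$ or $\kappa''$, except those coming from $\log|G_\ell|$. The Hessian thus tends to the block diagonal operator with blocks $-\nu_\ell\,\mathrm{Id}/(2c_{\ell-1}^2)$, which is invertible. So the determinant is a nonzero element of $\mathbb E$, a contradiction. ∎

## Appendix B. Uniqueness for Matérn kernels

We prove Theorem 1(c). Here Eq. (2) is no longer rational in the exponentials alone. We instead show that the input kernel is algebraically independent of the inputs and all the distances.

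Suppose that two branches $G(X),\tilde G(X)$ tie on a ball $\Omega\subset\mathbb R^d$, where $d=P\nu_0$. Put $s^\ell_{ij}=t_\ell(R^\ell_{ij})^{1/2}$. For either branch, or for both together, let $\mathbb A$ be generated over $\mathbb R$ by $X$ and all the $s^\ell_{ij}$. Let $\mathbb F$ be obtained from $\mathbb A$ by adjoining all the $C_\ell$, or equivalently all the $e^{-s^\ell_{ij}}$. The ratios $\psi^\ell_{ij}=(\kappa'_\ell/\kappa_\ell)(R^\ell_{ij})$ are nonzero elements of $\mathbb A$.

**Step 1: $\operatorname{trdeg}_{\mathbb A}\mathbb F\ge m$, for one branch or for both.** The $m$ functions $s^0_{ij}$ are free. Indeed, since $\nu_0\ge2$, the set of inputs with distinct rows is connected. A linear relation would therefore extend to that set by analyticity, and to all $X$ by continuity. But $s^0_{ij}$ is the only term that is not differentiable at a point where only $x_i$ and $x_j$ coincide.

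Extend these functions to a maximal free subfamily of all the $s$ variables, of size $n$. The $s^0_{ij}$ are algebraic over $\mathbb R(X)$, so $\operatorname{trdeg}_{\mathbb R}\mathbb A\le d+n-m$. Lemma 3(i) gives $\operatorname{trdeg}_{\mathbb R}\mathbb F\ge d+n$, which proves the claim.

**Step 2: for one branch, $\mathbb F$ is algebraic over $\mathbb A(C_0)$.** For $\ell<L$, Eq. (3) gives $(G_{\ell+1}-C_\ell)C_\ell^{-1}\mathbf 1=0$. Hence

$$\Lambda_\ell=\nu_{\ell+1}\big(C_\ell^\sharp G_{\ell+1}C_\ell^\sharp-C_\ell^\sharp\big).\tag{10}$$

This depends on $G_{\ell+1}$ only through $H=U^TG_{\ell+1}U$, whose entries lie in $\mathbb A$. The matrix $\Lambda_L$ is rational in $C_L$. So for $1\le\ell\le L$,

$$\Phi_\ell(C)=\big(C_{ij}\,\Lambda_\ell(C)_{ij}\big)_{i<j}$$

is a rational map over $\mathbb A$ in the $m$ off-diagonal entries of $C$, with the diagonal held at its known value. It satisfies $(M_\ell)_{ij}=-2\psi^\ell_{ij}\Phi_\ell(C_\ell)_{ij}$. By Eq. (4),

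$$\mathbb A(C_{\ell-1})=\mathbb A(\Phi_\ell(C_\ell))\subset\mathbb A(C_\ell).\tag{11}$$

Thus $\mathbb F=\mathbb A(C_L)$. By Step 1, the off-diagonal entries of $C_L$ are algebraically independent over $\mathbb A$.

We claim that each $\Phi_\ell$ has a Jacobian determinant that is not identically zero. For $\ell=L$, evaluate at $C=cI$, where $c$ is the diagonal value. The Jacobian is diagonal with entries $(YY^T)_{ij}/c^2$, which are nonzero by hypothesis.

For $\ell<L$, fix $X\in\Omega$, so that $H$ is a real positive definite matrix. Given any numbers $W_{ij}>0$, maximize

$$-\log|U^TCU|-\operatorname{Tr}\big((U^TCU)^{-1}H\big)+\sum_{i<j}W_{ij}\log C_{ij}$$

over symmetric $C$ with diagonal $c$, positive entries, and $U^TCU$ positive definite. This domain is nonempty and open. It is bounded because $R_{ij}(C)>0$ implies $C_{ij}<c$. The function tends to $-\infty$ at the boundary, so it has an interior maximum, where $\Phi_\ell(C)_{ij}=-\nu_{\ell+1}W_{ij}/2$. The image of $\Phi_\ell$ thus contains an open orthant, and Sard's theorem proves the claim.

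A rational map with nonzero Jacobian determinant preserves algebraic independence. By Eq. (11), independence over $\mathbb A$ passes from the off-diagonal entries of $C_L$ down to those of $C_0$. Since $\operatorname{trdeg}_{\mathbb A}\mathbb F=m$, Step 2 follows.

**Step 3: the branches coincide.** Now form $\mathbb A$ and $\mathbb F$ from both branches, which share $C_0$. By Step 2, $\mathbb F$ is algebraic over $\mathbb A(C_0)$. By Step 1, the off-diagonal entries of $C_0$ are algebraically independent over $\mathbb A$.

Put $\Delta=G_1-\tilde G_1$. By Eqs. (8) and (10), at $C=C_0$ we have

$$\sum_{j\ne i}(C^\sharp\Delta C^\sharp)_{ij}\,\psi^0_{ij}\,C_{ij}\,(x_i-x_j)=0 .$$

This is a rational equation in $C$ with coefficients in $\mathbb A$, so it holds identically in the off-diagonal entries of $C$. Differentiate with respect to $C_{ij}$ at $C=cI$, where $c=\kappa_0(0)$. At that point $C^\sharp=J/c$, with $J=I-\mathbf 1\mathbf 1^T/P$. We obtain $(J\Delta J)_{ij}=0$ for all $i\neq j$.

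The rows of $J\Delta J$ sum to zero, so $J\Delta J=0$. Then $\Lambda_0=\tilde\Lambda_0$ by Eq. (10), and Lemma 2(ii) gives a contradiction. ∎

## Appendix C. Regular kernels with high-dimensional inputs

We prove Theorem 1(d). Almost every $X$ has rank $P$. On such inputs, the map $X\mapsto B=C_0^{-1}$ is a submersion into $\mathcal S$, so preimages of null sets are null. It suffices to prove the result for almost every $B\in\mathcal S$.

Up to a term depending only on $B$, we can write

$$\mathcal L=\Psi(G)-\tfrac{\nu_1}2\operatorname{Tr}(BG_1),$$

where $\Psi$ does not depend on $B$. The maximum of this expression over $G$ is finite and convex in $B$, and is therefore differentiable almost everywhere. Every maximizer supplies a subgradient $-\nu_1G_1/2$. So for almost every $B$, all maximizers share $G_1$.

For $1\le\ell<L$, stationarity reads

$$\nu_\ell(C_{\ell-1}^{-1}-G_\ell^{-1})=DK_\ell(G_\ell)^*[\Lambda_\ell],$$

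where $*$ denotes the adjoint. As $DK_\ell$ is invertible, $C_{\ell-1}$ and $G_\ell$ determine $\Lambda_\ell$, and hence $G_{\ell+1}$. Uniqueness follows by induction.

The Hessian is block tridiagonal, and for the same reason its adjacent off-diagonal blocks are invertible. Suppose that $v=(v_1,\dots,v_L)$ is orthogonal to the image of the derivative of $(G,B)\mapsto\nabla_G\mathcal L$. Variations of $B$ give $v_1=0$. Variations of $G$ give $\nabla_G^2\mathcal L\,v=0$, and successive block rows then give $v_2=\dots=v_L=0$. The map is therefore a submersion. By the parametric form of Sard's theorem, for almost every $B$ all stationary points are nondegenerate. ∎

## Appendix D. Convergence of the posterior

We prove Theorem 4. Normalize the objective so that $\max\mathcal L=0$, and let $\mathcal M$ be the compact set of maximizers.

### D.1 Convergence of the Gram matrices

Let $O$ be an open neighbourhood of $\mathcal M$. By compactness of superlevel sets, $\mathcal L\le-2\epsilon$ outside $O$ for some $\epsilon>0$.

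Fix an admissible value $N_*$ of $N$. The function $he^{N_*\mathcal L}$ is integrable, because it is proportional to a prior density times a bounded likelihood. Hence $\int_{O^c}he^{N\mathcal L}=O(e^{-2\epsilon N})$. The normalizing constant is at least a positive multiple of $e^{-\epsilon N}$, so

$$\pi_N(O^c)=O(e^{-\epsilon N}).\tag{12}$$

In particular, the posteriors are tight and all their limit points are supported on $\mathcal M$.

To show that there is only one limit point, we use the expansion of Laplace integrals with analytic phase (Arnold et al., 1988, Chapter 7). Suppose that $\mathcal L$ is analytic near a maximum of value zero, and that $\varphi$ is smooth and supported in a small enough neighbourhood of that point. Then $\int\varphi e^{N\mathcal L}$ has an asymptotic expansion in terms $N^{-\alpha}(\log N)^j$. Here $\alpha$ ranges over finitely many increasing arithmetic progressions, and $j$ is bounded.

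Take a smooth cutoff $0\le\chi\le1$, equal to one near $\mathcal M$ and supported in finitely many such neighbourhoods. By a partition of unity,

$$I_N(\varphi)=\int\varphi\,\chi\, h\,e^{N\mathcal L}$$

has such an expansion for every smooth $\varphi$. Near a maximizer, $\mathcal L$ is bounded below by a negative quadratic. So $I_N(1)$ is bounded below by a power of $N$, and has a nonzero leading term.

For bounded $\varphi$ we have $|I_N(\varphi)|\le\|\varphi\|_\infty I_N(1)$, so the expansion of $I_N(\varphi)$ has no larger term. The ratio $I_N(\varphi)/I_N(1)$ therefore converges. With Eq. (12), this proves that $\pi_N$ converges weakly to some $\mu$ on $\mathcal M$.

### D.2 From Gram matrices to features

The posterior density of the features depends on them only through their Gram matrices. So, given $G$, the layers are independent and $F_\ell$ has the law of $\sqrt{N_\ell}\,G_\ell^{1/2}O_\ell$. Here $O_\ell$ consists of the first $P$ rows of a Haar orthogonal matrix of size $N_\ell$.

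We use the bound of Diaconis et al. (1992) for fixed $P$. It implies that $\sqrt n$ times a $P\times k$ block of an $n\times n$ Haar orthogonal matrix is within total variation distance $c_Pk/n$ of a standard Gaussian matrix. Consequently,

$$\Big\|\Pi_{N,k}-\int\gamma_G^k\,\pi_N(dG)\Big\|_{\rm TV}\le c_P\sum_{\ell=1}^L\frac{k}{N_\ell}.\tag{13}$$

For fixed $k$, the map $G\mapsto\gamma^k_G$ is continuous in total variation. Skorokhod coupling and dominated convergence now complete the proof of part (a).

### D.3 The rate at a nondegenerate optimum

Let $\mathcal H=-\nabla^2\mathcal L(G^*)$, which is positive definite. Choose a closed ball $V\subset\mathcal S^L$ centred at $G^*$ on which $\mathcal L\le-c_0\|G-G^*\|^2$, for some $c_0>0$. Put $z=\sqrt N(G-G^*)$. Taylor's theorem gives, on $V$,

$$\big|h(G)e^{N\mathcal L(G)}-h(G^*)e^{-\langle z,\mathcal Hz\rangle/2}\big|\le c_1N^{-1/2}(1+\|z\|^3)\,e^{-c_0\|z\|^2}.$$

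Together with Eq. (12), this proves the central limit theorem. The first moment of a centred Gaussian over a centred ball vanishes, so it also gives

$$\Big\|\int_V(G-G^*)\,d\pi_N\Big\|=O(1/N),\qquad\int_V\|G-G^*\|^2\,d\pi_N=O(1/N).\tag{14}$$

Let $p_G$ be the density of $\gamma_G^k$. Under $p_G$, each first derivative of $\log p_G$ with respect to $G$ is a sum of $k$ IID centred terms. Each second derivative is a sum of $k$ IID integrable terms. The relevant moments of these terms are bounded uniformly on $V$. Since

$$Dp=p\,D\log p,\qquad D^2p=p\,\big(D^2\log p+(D\log p)^{\otimes2}\big),$$

we have $\|Dp_G\|_{L^1}=O(\sqrt k)$ and $\|D^2p_G\|_{L^1}=O(k)$, uniformly on $V$.

Expand $p_G$ to first order about $G^*$ with integral remainder, and integrate against $\pi_N$. Eqs. (12) and (14) give

$$\Big\|\int\gamma_G^k\,\pi_N(dG)-\gamma^k_{G^*}\Big\|_{\rm TV}=O\Big(\frac{\sqrt k}N+\frac kN+e^{-\epsilon N}\Big)=O(k/N),$$

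with constants independent of $k$. Adding Eq. (13) proves Eq. (9). ∎
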